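# Online Allocation with Differential Privacy: A Proof from One Dual Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the main performance theorem for PPOA, the private meta algorithm for online allocation of Yang, Zhou, Mushsharat and Ren. The theorem says that an accurate private budget and a no-regret private price give feasibility, the optimal asymptotic competitive ratio on adversarial inputs, and sublinear regret on i.i.d. inputs. We derive both performance guarantees from one deterministic inequality. In the analysis only, we replace the algorithm's price by zero whenever the budget is low or the price is too high. The dual values at these prices are bounded, and with high probability their sum over the whole horizon exceeds the reward by at most a sublinear amount. Each guarantee then takes a few lines, with no martingale, optional stopping, or averaging of dual variables. We also recover the guarantees of PPOA-DMD and PPOA-FTRL using a single concentration inequality.

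## 1 Introduction

In online allocation, $T$ users arrive in sequence and share a budget $B\in\mathbb R_+^m$. User $t$ brings an action set $\mathcal X_t$, a reward function $f_t$ and a consumption function $b_t$, and must be served before the next user appears. The benchmark is

$$
\mathrm{OPT}=\max_{x_t\in\mathcal X_t,\ t\in[T]}\ \sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad \sum_{t=1}^T b_t(x_t)\le B .
$$

Because the budget is shared, one user's allocation can reveal information about the others. Yang, Zhou, Mushsharat and Ren [1] address this with PPOA, which sees the past only through a private price vector and a private estimate of the remaining budget.

Their main theorem [1, Theorem 4] turns two conditions on these variables into guarantees for adversarial and i.i.d. inputs. Following Balseiro, Lu and Mirrokni [2], they prove the two guarantees separately. This paper asks:

*Can both guarantees be read off from one inequality, using only linearity of expectation for the stochastic case?*

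There are two obstacles.

**(1) The budget runs low at a random time.** The reward tracks the dual objective only until then. The proofs in [1, 2] therefore sum up to a stopping time and apply optional stopping to a martingale.

**(2) Private prices can be unbounded.** The conditions hold only with high probability and say nothing about the prices when they fail. The proof in [1] handles this by splitting the stopped martingale over the good and bad events.

Replacing the price by zero in the affected rounds removes both obstacles. Our contributions are as follows.

- We construct a bounded dual certificate, summed over all $T$ rounds, and compare it with the reward on each sample path (Lemma 2).
- We deduce the main theorem of [1] at full strength (Theorem 1). The complete proof is in Appendices A.1 and A.2 and uses no outside result.
- We give self-contained proofs for both instantiations (Theorems 3 and 4), covering [1, Theorems 5–8].

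## 2 Related Work

**Online Allocation.** The closest earlier analysis is [2]. From it we take the per-round dual function, the choice of comparator when a resource runs low, and the comparison with the null action that yields the competitive ratio. That ratio is optimal even without privacy [3]. Sums of per-round dual values also drive [4], and the arguments in [5, 6] treat the two input models separately.

Fikioris and Tardos [7] and Stradi et al. [8] cover both models in one analysis, for different benchmarks, using a stopping time and martingale concentration. When the budget may be overdrawn, weak duality and independence are known to suffice [9]. Wang and Jiang [10] handle depletion in a bidding problem through an auxiliary system that penalizes overdrafts. Our addition is the modified price sequence (3). It makes the short argument for soft budgets work with a hard, noisily observed budget and unbounded prices.

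**Differentially Private Online Algorithms.** Tree aggregation is due to [11, 12] and is combined with FTRL in [13]. Our privacy calculation is the subgaussian privacy-loss argument of [14, 15]. The deterministic regret calculations are standard [16], and we include them for completeness.

**Private Resource Allocation.** Joint differential privacy comes from [17], and the billboard argument from [18]. Jointly private dual methods were developed for packing in [19] and for offline convex allocation in [20]. All three algorithms analyzed here are from [1].

## 3 Performance Metrics and Privacy Definitions

Write $y_t=(\mathcal X_t,f_t,b_t)$, $\boldsymbol y=(y_1,\dots,y_T)$ and $B=T\rho$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** Each $\mathcal X_t$ contains a null action $0$ with $f_t(0)=0$ and $b_t(0)=0$. For all actions $x$ and resources $j$,

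$$
0\le f_t(x)\le\bar f,\qquad 0\le b_{t,j}(x)\le \bar b_j,\qquad \|b_t(x)\|\le\bar b,\qquad 0<\rho_j\le\bar b_j .
$$

These constants do not depend on $T$. As the algorithm requires, maxima over actions are attained, and ties are broken by a fixed measurable rule. No convexity is assumed. Put

$$
\hat\rho=\min_j\rho_j,\qquad \alpha=\max_j \bar b_j/\rho_j\ge1,
$$

so that $b_t(x)\le\alpha\rho$ always holds.

### 3.1 Performance Metrics

An algorithm choosing $x_1,\dots,x_T$ earns $F=\sum_t f_t(x_t)$. Its true remaining budget before round $t$ is $B_t=B-\sum_{i<t}b_i(x_i)$. A run is *feasible* if $B_{T+1}\ge0$. For i.i.d. contexts, the *regret* is $\mathbb E[\mathrm{OPT}-F]$.

**Definition 1.** An algorithm has *asymptotic competitive ratio at least $1/\alpha$ in probability* if, for every $\kappa>0$,

$$
\lim_{T\to\infty}\ \sup_{\boldsymbol y}\ \Pr[\mathrm{OPT}-\alpha F>\kappa T]=0 .
$$

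### 3.2 Privacy Definitions

**Definition 2.** A random output $Z$ is *$(\epsilon,\delta)$-DP* if

$$
\Pr_{\boldsymbol y}[Z\in O]\le e^\epsilon\Pr_{\boldsymbol y'}[Z\in O]+\delta
$$

for all measurable $O$ and all $\boldsymbol y,\boldsymbol y'$ that differ in a single round $r$. An algorithm is *jointly DP* (JDP) if this holds with $Z=(x_t)_{t\ne r}$. It is *locally DP* (LDP) if this holds for the message sent by user $r$, with the earlier messages fixed arbitrarily.

## 4 Meta Algorithm

### 4.1 Meta Algorithm Design

**Algorithm 1 (PPOA [1]).** Fix margins $B_{\mathrm{gap},t}\ge0$. In round $t$:

1. Obtain a price $\mu_t\in\mathbb R_+^m$ and a budget estimate $\tilde B_t$ from the private mechanisms.
2. Compute $\hat x_t\in\arg\max_{x\in\mathcal X_t}\{f_t(x)-\mu_t^\top b_t(x)\}$.
3. Play $x_t=\hat x_t$ if $b_t(\hat x_t)\le\tilde B_t-B_{\mathrm{gap},t}\mathbf 1$. Otherwise play $x_t=0$.

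The pair $(\mu_t,\tilde B_t)$ may be any measurable function of $y_1,\dots,y_{t-1}$ and of internal randomness independent of the contexts.

### 4.2 Conditions for Privacy Preservation

If the sequence $(\mu_t,\tilde B_t)_{t\in[T]}$ is $(\epsilon,\delta)$-DP, then Algorithm 1 is $(\epsilon,\delta)$-JDP. Indeed, when only $y_r$ changes, the actions $(x_t)_{t\ne r}$ remain the same function of that sequence. This is the billboard argument [18], used in [1, Theorem 3].

### 4.3 Conditions for Performance Guarantee

Define the dual loss and the comparator set by

$$
w_t(\mu)=\mu^\top(\rho-b_t(x_t)),\qquad \mathcal D_0=\{0\}\cup\{(\bar f/\rho_j)\mathbf e_j: j\in[m]\}.
$$

Given a deterministic number $\Gamma=\Gamma(T,\zeta)$, consider the events

$$
\|\tilde B_t-B_t\|_\infty\le B_{\mathrm{gap},t}\quad\text{for all }t\in[T], \tag{C1}
$$

$$
\sum_{t\le\tau}\bigl(w_t(\mu_t)-w_t(\mu)\bigr)\le\Gamma\quad\text{for all }\tau\in[T],\ \mu\in\mathcal D_0. \tag{C2}
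$$

**Theorem 1** (Theorem 4 of [1], with explicit bounds). *Let $\zeta\in(0,1)$, and suppose that (C1) has probability at least $1-\zeta$ for every fixed $\boldsymbol y$.*

*(1) **Constraint feasibility.** For every $\boldsymbol y$, Algorithm 1 is feasible with probability at least $1-\zeta$.*

*(2) **Performance guarantee.** Suppose also that $B_{\mathrm{gap},t}\le\Gamma$ for all $t$, and that (C2) has probability at least $1-\zeta$ for every fixed $\boldsymbol y$. Put $\Delta=\alpha\bar f+(1+2\bar f/\hat\rho)\Gamma$. Then*

$$
\begin{aligned}
\Pr[\mathrm{OPT}-\alpha F>\alpha\Delta]&\le2\zeta&&\text{for every }\boldsymbol y,\\
\mathbb E[\mathrm{OPT}-F]&\le\Delta+4\bar fT\zeta&&\text{for i.i.d. contexts.}
\end{aligned}
$$

*In particular, if $\zeta=\zeta_T\to0$ and $\Gamma(T,\zeta_T)/T\to0$, then the asymptotic competitive ratio is at least $1/\alpha$ in probability, and the regret is $o(T)$.*

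The statement in [1] also assumes $T\zeta_T=O(1)$ and requires (C2) on a set containing $\mathcal D_0$, so Theorem 1 implies it.

To describe the proof, define the per-round dual function

$$
d_t(\lambda)=\max_{x\in\mathcal X_t}\{f_t(x)+\lambda^\top(\rho-b_t(x))\},\qquad\lambda\ge0. \tag{1}
$$

Assumption 1 gives

$$
\lambda^\top\rho\ \le\ d_t(\lambda)\ \le\ \bar f+\lambda^\top\rho, \tag{2}
$$

where the lower bound comes from the null action. With $K=\alpha+2\Gamma/\hat\rho$, define the modified prices and the certificate by

$$
\lambda_t=\begin{cases}\mu_t&\text{if }B_t\ge K\rho\text{ and }\mu_t^\top\rho\le\bar f,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad C=\sum_{t=1}^T d_t(\lambda_t). \tag{3}
$$

Each $\lambda_t$ is determined before $y_t$ arrives. By (2), $0\le C\le2\bar fT$ on every run.

**Lemma 2.** *If $B_{\mathrm{gap},t}\le\Gamma$ for all $t$, then every run satisfying (C1) and (C2) has $C\le F+\Delta$.*

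Theorem 1(2) follows because $\mathrm{OPT}\le\alpha C$ always, while $\mathbb E\,\mathrm{OPT}\le\mathbb E\,C$ for i.i.d. contexts. These two facts hold for any nonnegative prices determined by the past.

Depletion is thus analyzed once, where [1, 2] analyze it once per input model with different comparators. The depletion time appears only as an index on a fixed sample path. The only sums whose expectations we take have exactly $T$ bounded terms. The proofs are in Appendix A.

## 5 Instantiated Algorithms and Performance Analysis

Let $T\ge2$, $\epsilon>0$, $\delta\in(0,1)$, $\ell=\ln(1/\delta)$ and $L=\ln(2mT/\zeta)$. Let $h$ be differentiable and 1-strongly convex on $\mathbb R_+^m$.

After round $t$, both algorithms form a noisy sum over an interval $I_t$ of rounds ending at $t$:

$$
z_t=\sum_{i\in I_t}b_i(x_i)+n_t,\qquad s_t=z_t+s_{t-|I_t|},\qquad \tilde B_{t+1}=B-s_t .
$$

Here $s_0=0$, $\tilde B_1=B$, and the $n_t\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent. Let $k$ bound the number of intervals $I_1,\dots,I_{T-1}$ that contain any one round. Let $N_t$ bound the number of noise vectors in $s_{t-1}$. The parameters of [1] are

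$$
\sigma=\frac{\sqrt{2k}\,\bar b\,(\sqrt\ell+\sqrt{\ell+\epsilon})}{\epsilon},\qquad B_{\mathrm{gap},t}=\sigma\sqrt{2N_tL}. \tag{4}
$$

### 5.1 PPOA-DMD: Algorithm for JDP and LDP

Take $I_t=\{t\}$, $k=1$ and $N_t=t$. Fix $\mu_{\max}\ge\bar f/\hat\rho$ and let $\mathcal U=\{\mu\ge0:\|\mu\|\le\mu_{\max}\}$, so that $\mathcal D_0\subseteq\mathcal U$. Starting from $\mu_1\in\mathcal U$, set

$$
\mu_{t+1}=\arg\min_{\mu\in\mathcal U}\ \{(\rho-z_t)^\top\mu+V_h(\mu,\mu_t)/\eta\},
$$

where $V_h(\mu,\nu)=h(\mu)-h(\nu)-\nabla h(\nu)^\top(\mu-\nu)$. In a decentralized system, user $t$ sends only $z_t$.

### 5.2 PPOA-FTRL: Algorithm for JDP

Let $|I_t|$ be the largest power of two dividing $t$. These intervals are the nodes of the binary tree that prefix sums use. Intervals of equal length are disjoint, and $s_{t-1}$ uses one interval per nonzero binary digit of $t-1$. We may therefore take $k=\lceil\log_2T\rceil$ and $N_t=\lceil\log_2t\rceil$. Starting from $\mu_1\ge0$, set

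$$
\mu_{t+1}=p(t\rho-s_t),\qquad p(S)=\arg\min_{\mu\ge0}\ \{S^\top\mu+h(\mu)/\eta\}.
$$

### 5.3 Analysis

**Theorem 3** (Theorems 5 and 7 of [1]). *With the parameters (4), both algorithms are $(\epsilon,\delta)$-JDP, and decentralized PPOA-DMD is $(\epsilon,\delta)$-LDP.*

Put $P=1+\sqrt{\ell+\epsilon}/\epsilon$. Below, a tilde hides powers of $\log T$. Implied constants do not depend on $T$, $\epsilon$, $\delta$ or $\mu_{\max}$.

**Theorem 4** (Theorems 6 and 8 of [1]). *Use (4) with $\zeta=1/(T^\vartheta+1)$ for a constant $\vartheta\ge1$. Both algorithms satisfy the hypotheses of Theorem 1, with the values below. In particular, for fixed privacy parameters, both have asymptotic competitive ratio at least $1/\alpha$ in probability.*

| Algorithm | Step size $\eta$ | $\Gamma$ | i.i.d. regret |
|---|---|---|---|
| PPOA-DMD | $\Theta(1/(P\sqrt T))$ | $\tilde O(\mu_{\max}P\sqrt T)$ | $\tilde O(\mu_{\max}P\sqrt T)$ |
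| PPOA-FTRL | $\tilde\Theta(1/\sqrt{PT})$ | $\tilde O(\sqrt{PT}+P)$ | $\tilde O(\sqrt{PT})$ |

The rates in [1] are written with $\sqrt\ell/\epsilon$ in place of $P$. The two have the same order when $\delta\le1/2$ and $\epsilon=O(\sqrt\ell)$, and using $P$ keeps the bounds valid for weaker privacy as well. The additive $P$ in the last row is absorbed once $T\ge P$. The proofs are in Appendix B.

## 6 Conclusion

Setting the price to zero in rounds with low budget or high price gives a bounded dual certificate for the whole horizon. One comparison of this certificate with the reward proves the adversarial and stochastic guarantees of PPOA together.

**Limitations and future work.** The algorithms and rates are those of [1], and we do not revisit its impossibility results or experiments. Our argument does not determine whether the dependence on $\epsilon$ and $\delta$ is optimal.

## A Proofs for Section 4

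### A.1 Proof of Lemma 2

The true budget never increases, so the rounds with $B_t\ge K\rho$ are $1,\dots,\tau$ for some $0\le\tau\le T$. In these rounds, (C1) gives

$$
\tilde B_t-B_{\mathrm{gap},t}\mathbf 1\ \ge\ K\rho-2\Gamma\mathbf 1\ \ge\ \alpha\rho\ \ge\ b_t(\hat x_t).
$$

Hence $x_t=\hat x_t$, and

$$
d_t(\lambda_t)\le d_t(\mu_t)=f_t(x_t)+w_t(\mu_t)\qquad(t\le\tau). \tag{5}
$$

The inequality holds because either $\lambda_t=\mu_t$, or $\lambda_t=0$ and $d_t(0)\le\bar f<\mu_t^\top\rho\le d_t(\mu_t)$ by (2).

Each later round contributes $d_t(0)\le\bar f$ to $C$. Rewards are nonnegative, and (C2) is trivially true for $\tau=0$. So, for every $\mu\in\mathcal D_0$,

$$
\begin{aligned}
C&\le F+\Gamma+\sum_{t\le\tau}w_t(\mu)+(T-\tau)\bar f\\
&=F+\Gamma+\mu^\top B_{\tau+1}+(T-\tau)(\bar f-\mu^\top\rho).
\end{aligned}
$$

If $\tau=T$, take $\mu=0$. Otherwise some resource $j$ has $B_{\tau+1,j}<K\rho_j$, and we take $\mu=(\bar f/\rho_j)\mathbf e_j$. In both cases the last term vanishes and $\mu^\top B_{\tau+1}\le K\bar f$. Thus $C\le F+\Gamma+K\bar f=F+\Delta$. ∎

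### A.2 Proof of Theorem 1

**Constraint feasibility.** On (C1), each round either consumes nothing or consumes at most $\tilde B_t-B_{\mathrm{gap},t}\mathbf 1\le B_t$. Since $B_1\ge0$, induction gives $B_{T+1}\ge0$.

**Adversarial setting.** By Lemma 2 and a union bound, for every fixed $\boldsymbol y$,

$$
\Pr[C>F+\Delta]\le2\zeta. \tag{6}
$$

For any $\lambda\ge0$, the bound $b_t(x)\le\alpha\rho$ in (1), followed by (2), gives

$$
d_t(0)\le d_t(\lambda)+(\alpha-1)\lambda^\top\rho\le\alpha\,d_t(\lambda). \tag{7}
$$

Therefore $\mathrm{OPT}\le\sum_t d_t(0)\le\alpha C$, and (6) yields $\Pr[\mathrm{OPT}-\alpha F>\alpha\Delta]\le2\zeta$.

**I.i.d. stochastic setting.** Fix $\lambda\ge0$. Substituting an optimal offline allocation into (1) and using its feasibility gives $\mathrm{OPT}\le\sum_td_t(\lambda)$. The summands are identically distributed, so

$$
\mathbb E\,d_t(\lambda)\ge\mathbb E\,\mathrm{OPT}/T\qquad\text{for every fixed }\lambda\ge0 .
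$$

The function $d_t$ depends only on $y_t$, and $\lambda_t$ is independent of $y_t$. The same inequality therefore holds with $\lambda_t$ in place of $\lambda$. Summing over $t$ gives $\mathbb E\,\mathrm{OPT}\le\mathbb E\,C$.

Inequality (6) remains true after averaging over $\boldsymbol y$, and $C-F\le2\bar fT$ always. Hence

$$
\mathbb E[\mathrm{OPT}-F]\le\mathbb E[C-F]\le\Delta+4\bar fT\zeta .
$$

Finally, $\Delta$ does not depend on $\boldsymbol y$, and $\Gamma=o(T)$ implies $\Delta=o(T)$. Together with $\zeta_T\to0$, this gives both asymptotic statements. ∎

### A.3 Discussion

**The adversarial constant.** The proof in [1] has a smaller additive term than $\alpha\Delta$, which our argument also gives. Since $\lambda_t=0$ for $t>\tau$, inequality (7) is needed only for $t\le\tau$. Also, (5) and (C2) with $\mu=0$ give $\sum_{t\le\tau}d_t(\lambda_t)\le F+\Gamma$. So on (C1) and (C2),

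$$
\mathrm{OPT}\le C+(\alpha-1)(F+\Gamma)\le\alpha F+\alpha\bar f+(\alpha+2\bar f/\hat\rho)\Gamma .
$$

**Non-stationary inputs.** Let the contexts be independent with laws $\mathcal P_t$ and average law $\bar{\mathcal P}$. Let $\bar d(\lambda)$ be the mean of the dual function under $\bar{\mathcal P}$. As above, $\mathbb E\,\mathrm{OPT}\le T\bar d(\lambda)$. By (2),

$$
\mathbb E\,d_t(\lambda)\ge\bar d(\lambda)-\bar f\,\mathrm{TV}(\mathcal P_t,\bar{\mathcal P}).
$$

The regret bound therefore holds with the extra term $\bar f\sum_t\mathrm{TV}(\mathcal P_t,\bar{\mathcal P})$. This extension is suggested in [1], and its non-private version is in [2].

## B Proofs for Section 5

Throughout, the context sequence is fixed.

### B.1 A Gaussian Tail Bound

The following standard Chernoff bound is the only concentration inequality we need. A special case appears in [1, Appendix D].

**Lemma 5.** *Let each $u_t\in\mathbb R^m$ be a function of $n_1,\dots,n_{t-1}$, with $\sum_t\|u_t\|^2\le W$ always. Then, for every $a>0$,*

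$$
\Pr\Bigl[\sum_tu_t^\top n_t>\sigma\sqrt{2Wa}\Bigr]\le e^{-a}.
$$

*Proof.* The case $W=0$ is trivial. Integrating out the noise vectors from last to first shows that, for every $\theta$,

$$
\mathbb E\exp\Bigl(\sum_t\bigl(\theta u_t^\top n_t-\tfrac12\theta^2\sigma^2\|u_t\|^2\bigr)\Bigr)=1 .
$$

Take $\theta=\sqrt{2a/W}/\sigma$. On the stated event the exponent exceeds $2a-a=a$, so Markov's inequality gives the claim. ∎

### B.2 Proof of Theorem 3

Let $\boldsymbol y,\boldsymbol y'$ differ only in round $r$, and put $z=(z_1,\dots,z_{T-1})$. Each $x_i$ is a function of $y_i$ and $z_1,\dots,z_{i-1}$. Given the earlier releases, $z_t$ is therefore Gaussian with covariance $\sigma^2\mathbf I$ under either input.

Let $u_t$ be its conditional mean under $\boldsymbol y$ minus its conditional mean under $\boldsymbol y'$. Then $u_t=0$ unless $r\in I_t$, and $\|u_t\|\le2\bar b$. Thus $\sum_t\|u_t\|^2\le W:=4k\bar b^2$. Under $\boldsymbol y$, the logarithm of the ratio of the two densities of $z$ is

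$$
\Lambda=\sum_{t<T}\frac{\|n_t+u_t\|^2-\|n_t\|^2}{2\sigma^2}\le\frac1{\sigma^2}\sum_{t<T}u_t^\top n_t+\frac W{2\sigma^2}.
$$

By (4), $q:=\sqrt{W/2}/\sigma$ equals $\sqrt{\ell+\epsilon}-\sqrt\ell$. Lemma 5 with $a=\ell$ shows that, except with probability $\delta$,

$$
\Lambda\le2q\sqrt\ell+q^2=\epsilon .
$$

Splitting any event according to whether $\Lambda\le\epsilon$ shows that $z$ is $(\epsilon,\delta)$-DP. The sequence $(\mu_t,\tilde B_t)_{t\in[T]}$ is a function of $z$, so JDP follows from Section 4.2.

For PPOA-DMD, apply the same calculation to the single message $z_r$, with the earlier messages fixed. This gives LDP. ∎

### B.3 Proof of Theorem 4

**Condition (C1).** Each coordinate of $B_t-\tilde B_t$ is a sum of at most $N_t$ independent $\mathcal N(0,\sigma^2)$ variables. Apply Lemma 5 with $W=N_t$ and $a=L$ to each round, coordinate and sign. The total failure probability is at most $2mTe^{-L}=\zeta$.

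For (C2), write $g_t=\rho-b_t(x_t)$, so that $w_t(\mu)=g_t^\top\mu$ and $\|g_t\|\le G:=\|\rho\|+\bar b$.

**Condition (C2) for PPOA-DMD.** Let $\tilde g_t=\rho-z_t=g_t-n_t$ and $\mu\in\mathcal D_0$. First-order optimality of $\mu_{t+1}$ gives

$$
\begin{aligned}
\eta\tilde g_t^\top(\mu_{t+1}-\mu)&\le(\nabla h(\mu_{t+1})-\nabla h(\mu_t))^\top(\mu-\mu_{t+1})\\
&=V_h(\mu,\mu_t)-V_h(\mu,\mu_{t+1})-V_h(\mu_{t+1},\mu_t).
\end{aligned}
$$

Young's inequality and strong convexity give

$$
\eta\tilde g_t^\top(\mu_t-\mu_{t+1})\le\tfrac12\eta^2\|\tilde g_t\|^2+V_h(\mu_{t+1},\mu_t).
$$

Add the two inequalities and sum over $t\le\tau$. With $H=\max_{\mu\in\mathcal D_0}V_h(\mu,\mu_1)$, we get

$$
\sum_{t\le\tau}g_t^\top(\mu_t-\mu)\le\frac H\eta+\eta\sum_{t\le\tau}\bigl(G^2+\|n_t\|^2\bigr)+\sum_{t\le\tau}(\mu_t-\mu)^\top n_t .
$$

Apply Lemma 5 with $a=2L$ to two families:

- each $\pm n_{t,j}$, with $W=1$;
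- the last sum for each $\tau\in[T]$ and $\mu\in\mathcal D_0$, with $W=4T\mu_{\max}^2$.

There are at most $4mT$ applications, and each fails with probability at most $e^{-2L}\le\zeta/(4mT)$. So with probability at least $1-\zeta$, all the sums in (C2) are at most

$$
R=\frac H\eta+\eta T(G^2+4m\sigma^2L)+4\sigma\mu_{\max}\sqrt{TL}.
$$

**Condition (C2) for PPOA-FTRL.** By strong convexity, the objective defining $p(S)$ is larger at $p(S')$ than at $p(S)$ by at least $\|p(S)-p(S')\|^2/(2\eta)$. Adding the same inequality with $S$ and $S'$ exchanged gives

$$
\|p(S)-p(S')\|^2\le\eta\,(S-S')^\top(p(S')-p(S)).
$$

Thus $p$ is $\eta$-Lipschitz.

Let $S_t=\sum_{i\le t}g_i$ and $\Phi_t=\min_{\mu\ge0}\{S_t^\top\mu+h(\mu)/\eta\}$. Evaluating at $p(S_t)$ shows that $\Phi_t\ge\Phi_{t-1}+g_t^\top p(S_t)$. With $H'=\max_{\mathcal D_0}h-\min_{\mu\ge0}h$, it follows that

$$
\sum_{t\le\tau}g_t^\top p(S_t)\le\Phi_\tau-\Phi_0\le S_\tau^\top\mu+H'/\eta\qquad(\mu\in\mathcal D_0).
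$$

For $t\ge2$ we have $\mu_t=p(S_{t-1}+\tilde B_t-B_t)$. On (C1), therefore,

$$
\|\mu_t-p(S_t)\|\le\eta\,(G+\sqrt m\,B_{\mathrm{gap},T}).
$$

For $t=1$ the same bound holds after adding $\|\mu_1-p(0)\|$, which does not depend on $\eta$. So on (C1), all the sums in (C2) are at most

$$
R=\frac{H'}\eta+\eta TG\,(G+\sqrt m\,B_{\mathrm{gap},T})+G\|\mu_1-p(0)\| .
$$

**The rates.** In each case take $\Gamma=\max\{R,B_{\mathrm{gap},T}\}$. We have $\sigma\le2\sqrt{2k}\,\bar bP$ and $L=O(\log T)$. Hence $B_{\mathrm{gap},T}$ is $\tilde O(P\sqrt T)$ for PPOA-DMD and $\tilde O(P)$ for PPOA-FTRL. Substituting the step sizes gives the stated values of $\Gamma$.

Since $T\zeta\le1$, Theorem 1 gives the competitive ratio and a regret of $O(1+\Gamma)$. For PPOA-FTRL, if $P\le T$ then $P\le\sqrt{PT}$. If $P>T$, the regret is at most $\bar fT\le\bar f\sqrt{PT}$. ∎
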